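# Co-occurrence Summaries Do Not Determine the Dependency Knowledge Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinical knowledge graphs are often built from aggregated co-occurrence counts, because patient-level Electronic Health Record (EHR) data cannot be shared. Under the dynamic log-linear topic model, the pointwise mutual information (PMI) matrix approximates the inner products of the embeddings when these are small or suitably random. Beyond those regimes, one might expect a better estimator to remove the remaining bias. We prove that this is impossible in general. For any $L$ and $m$, we construct low-rank embeddings that have exactly the same population co-occurrence matrices at all lags up to $L$, and whose knowledge graphs on $m$ given entities run through all possible graphs. The model is correctly specified and the discourse process is known. The construction is uniform as the autoregressive parameter tends to one, so it covers the scaling of dimension and walking rate used in the existing inferential theory. No edge test based on the summary counts is consistent on this family, whereas three consecutive codes per patient recover the graph with exponentially small error. We also show that a set of lags determines the embeddings of every model, up to rotation, if and only if the set is infinite.

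*Keywords:* identifiability, knowledge graph embedding, pointwise mutual information, summary-level data, hypothesis testing

## 1 Introduction

Health systems that cannot release patient records can often release a table counting how often two codes occur near each other. Factorizing the PMI matrix of this table gives embeddings of the codes (Levy and Goldberg, 2014), and their inner products serve as the edges of a clinical knowledge graph (KG) (Beam et al., 2020; Hong et al., 2021).

The statistical basis of this practice is the dynamic log-linear topic model of Arora et al. (2016). They showed that the PMI matrix is close to a multiple of the Gram matrix when the embeddings come from an isotropic prior. Lu, Jin and Cai (2023) obtained a rate under a dependent Gaussian prior. Xu et al. (2023) treated deterministic embeddings and a Gaussian autoregressive discourse. They sharpened the approximation and proposed tests for individual edges that use only the summary table. To keep the bias below the sampling error, their conditions require the embeddings to shrink as the amount of data grows.

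These results leave a more basic question open: **does the summary determine the graph at all?** There are good reasons to expect that it does. The law of the discourse is known. A model with $d$ codes in dimension $p\ll d$ has $dp$ parameters, while the table has order $d^2$ entries. Moreover, if the softmax normalization is dropped, logarithms of second moments give the Gram matrix exactly. It is therefore natural to view the bias as a defect of the PMI formula, which exact moment matching would repair.

We show that the answer is negative. Identical population summaries can be compatible with every graph on a given set of entities, even though the records behind those summaries distinguish the graphs.

### 1.1 Our Contributions

Earlier identifiability results concern different problems. Carrington, Bharath and Preston (2019) study linear transformations that preserve a training objective. Roeder, Metz and Kingma (2021) identify representations from conditional laws given an observed context. Bing et al. (2024) study finite softmax mixtures with known feature vectors, and Fan (2026) develops inference for the PMI itself. For latent Gaussian dynamics with Poisson or probit observations, second moments of the data can be converted into second moments of the latent signal (Buesing, Macke and Sahani, 2012; Stone et al., 2023). Our result shows that no such conversion exists in general for softmax observations at finitely many positive lags.

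The closest negative results are those of Chang (1996) and Anandkumar, Hsu and Kakade (2012), where pairs fail to identify a discrete latent variable model and triples succeed. There the latent law is unknown and the emissions are unrestricted, which allows a change of basis in the latent space. That freedom is absent here, apart from rotations, which preserve the KG.

Our first and main contribution is Theorem 1, the construction of models with equal co-occurrence matrices and arbitrary graphs. The equality is exact and holds separately at each lag up to $L$. Hence no transformation of the counts, weighting of those lags or rank constraint can remove the ambiguity.

Second, we separate summary-level from patient-level inference (Theorem 2). On this family, the errors of every summary-based test stay bounded away from zero as the number of patients grows. With patient-level data they decay exponentially.

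Lastly, we characterize the sets of lags that always suffice. Agreement at one long lag forces two embeddings to be close (Theorem 3). Thus every infinite set of lags suffices, and no finite set does.

### 1.2 Paper Organization

Section 2 presents the model and the construction. Section 3 states the results, and Section 4 concludes. The proofs are in Supplementary Sections S1–S3. The paper contains no numerical study.

## 2 Method

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$ and let $\mathbf 1$ be a vector of ones. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The relation $\preceq$ is the positive semidefinite order, and $\mathcal O_p$ is the orthogonal group. The standard normal tail probability is $\bar\Phi$.

### 2.2 The Generative Model and Its Summaries

We use the model of Xu et al. (2023), with the discourse rescaled to unit variance. Entity $w\in[d]$ has embedding $V_w\in\mathbb R^p$. Put $u_w=V_w/\sqrt p$, and let $V$ and $U$ be the matrices with these rows. Each of $n$ independent patients has a stationary latent process
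$$
z_1\sim N(0,I_p),\qquad z_{t+1}=\sqrt\alpha\,z_t+\sqrt{1-\alpha}\,g_{t+1},
$$
where the $g_t$ are independent standard Gaussian vectors and $\alpha\in(0,1)$ is known. Given this process, the codes $w_1,\dots,w_T$ are independent, with
$$
\mathbb P(w_t=w\mid z_t)=s_w(z_t),\qquad s_w(z)=\frac{\exp(u_w^\top z)}{\sum_{v}\exp(u_v^\top z)}. \tag{1}
$$
We call $u_w^\top z$ the *logit* of $w$.

Let $\pi=\mathbb E\,s(z_1)$ be the vector of frequencies. Subtracting a common vector from all embeddings does not change (1), and $V$ is *centered* if $V^\top\pi=0$. The KG of a centered $V$ joins $w$ and $w'$ when $V_w^\top V_{w'}\ne0$.

The population co-occurrence matrix at lag $k\ge1$ is
$$
P_k(V)=\mathbb E\big[s(z_t)s(z_{t+k})^\top\big].
$$
It is symmetric and has row sums $\pi$. The PMI matrix with window $q$ has entries $\log\{\sum_{k\le q}P_k(w,w')/(q\pi_w\pi_{w'})\}$, so it is a function of $P_1,\dots,P_q$.

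We give the analyst more than one aggregated table. The *summary of range $L$*, denoted $\mathcal S_L$, lists the number of patients with $w_t=w$ and $w_{t'}=w'$, for all $w,w'$ and all $0<t'-t\le L$. Every empirical co-occurrence or PMI matrix with window at most $L$ is a function of $\mathcal S_L$.

### 2.3 Construction of Two Interchangeable Entities

The core of the construction is a vocabulary containing two entities $a_+$ and $a_-$. Their embeddings differ, but exchanging them leaves $P_1,\dots,P_L$ unchanged.

Fix a reference value $\alpha_0\in(0,1]$ and put
$$
r_l=(1+\alpha_0+\dots+\alpha_0^{l-1})^{1/2},\qquad l\in[L].
$$
These numbers are distinct and at least one. For $j\in\mathbb Z_6$, let $\theta_j=(\cos(j\cdot60^\circ),\sin(j\cdot60^\circ),1)^\top$. With $e_3=(0,0,1)^\top$,
$$
\theta_j^\top e_3=1,\qquad e_3=\theta_{j-1}+\theta_{j+1}-\theta_j. \tag{2}
$$

Let $I=\mathbb Z_6\times[\nu]$, with blocks $I_j=\{j\}\times[\nu]$. Put $\mathcal H=\{\xi\in\mathbb R^I:\sum_i\xi_i=0\}$ and $\kappa=\sqrt{2\log(6\nu)}$. We write the discourse as
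$$
z=(\sqrt{1-\alpha}\,\xi,\ x,\ \zeta,\ y)\in\mathcal H\times\mathbb R\times\mathbb R^6\times\mathbb R^3.
$$
For a constant $\lambda>0$ and vectors $\beta_{jl}\in\mathbb R^6$, define
$$
h_{jl}(r,x,\zeta)=\lambda(2rr_l-r_l^2)-x-\frac{\beta_{jl}^\top\zeta}{\lambda r_l^2}.
$$
The vocabulary is as follows, where $j\in\mathbb Z_6$, $i\in I_j$ and $l\in[L]$.

| Entity | Logit | Number of copies |
|---|---|---|
| neutral $(i,0)$ | $M\xi_i$ | $N$ |
| signed $(i,\pm)$ | $M\xi_i+\zeta_j\pm B\theta_j^\top y$ | $N$ each |
| blocking $(i,l)$ | $M\xi_i+A\{h_{jl}(\xi_i/\kappa,x,\zeta)+\lambda r_l^2\}$ | $\lceil Ne^{-A\lambda r_l^2}\rceil$ |
| $a_\pm$ | $\pm y_3$ | $1$ each |
| witness $c$ | $\gamma(Kx-\mathbf 1^\top\zeta)$ | $1$ |

Every logit is linear in $z$ with no constant term, so this is a model of the form (1). The constants are chosen in Section S1. We first describe the mechanism informally.

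The reflection $y\mapsto-y$ exchanges $a_+$ with $a_-$ and exchanges the two members of each signed pair. It fixes all other entities. Hence only the signed entities can distinguish $a_+$ from $a_-$ by co-occurrence.

By (2), $y_3$ is positively correlated with $\theta_j^\top y$, but the association becomes negative once $\theta_{j\pm1}^\top y$ are held near zero. This is a form of Simpson's paradox (Simpson, 1951). When $a_\pm$ is observed, the softmax denominator performs this conditioning, with a strength governed by $\zeta$.

The entities $a_\pm$ appear mainly when $\xi\approx0$. After $k$ further steps, $\max_i\xi_i/\kappa\approx r_k$. A signed entity in block $j$ must then overcome the blocking entity with $l=k$, and this event tilts the law of $\zeta$ by $\beta_{jk}$. Each block and lag therefore has its own parameter, which moves the association from positive to negative. A fixed-point theorem makes all these associations vanish together. The witness shows that triples of codes still distinguish $a_+$ from $a_-$.

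## 3 Theoretical Properties

Combining independent copies of the construction gives the main result. Its proof is in Sections S1 and S2.1.

**Theorem 1.** *Let $L\ge1$, $m\ge2$ and $\alpha_*\in(0,1)$. There are integers $d_0,p_0$ and a constant $C$, depending only on $(L,m,\alpha_*)$, with the following property. For every $\alpha\in[\alpha_*,1)$, every $p\ge p_0$ and every multiple $d$ of $d_0$, there are centered matrices $V^\Gamma\in\mathbb R^{d\times p}$, one for each graph $\Gamma$ on $[m]$, such that:*

*(a) For every $k\le L$, the matrix $P_k(V^\Gamma)$ does not depend on $\Gamma$.*

*(b) For distinct $i,j\in[m]$, the inner product $(V_i^\Gamma)^\top V_j^\Gamma$ is at least $p$ if $\{i,j\}\in\Gamma$, and is zero otherwise.*

*(c) Different graphs give different laws of $(w_1,w_2,w_3)$.*

*(d) Each $V^\Gamma$ has rank at most $p_0$, and for all $w\in[d]$,*
$$
\|V_w^\Gamma\|^2\le\frac{Cp}{1-\alpha},\qquad \frac{(1-\alpha)^{p_0/2}}{Cd}\le\pi_w\le\frac Cd .
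$$

**Remark 1.** Xu et al. (2023) take $\alpha=1-(\log d)/p^2$, a fixed window, and $p$ polylogarithmic in $d$ with $p\gtrsim\log^2d$. Since $d_0$ and $p_0$ do not depend on $\alpha$, Theorem 1 applies along this scaling. The norms are then polylogarithmic, and every frequency is $1/d$ up to a polylogarithmic factor. In the construction each of the $m$ entities has at least $d/d_0$ copies, so the ambiguity affects a fixed positive fraction of all pairs.

**Remark 2.** Theorem 1 does not contradict the theorems of Xu et al., because our embeddings are far larger than their conditions permit. It shows that some restriction on the embeddings, beyond low rank and nearly balanced frequencies, is necessary for any method that uses a fixed window. The norm bound in (d) corresponds to each logit changing by an amount of bounded variance in one step.

Equal means do not by themselves rule out a test, since the fluctuations of the counts could carry information. The next theorem, proved in Section S2.2, accounts for this.

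**Theorem 2.** *Fix a family from Theorem 1 and a record length $T\ge3$. Let $Q_{\Gamma,n}$ be the law of $\mathcal S_L$ for $n$ patients. There is $c_0>0$ such that the following hold for all large $n$.*

*(a) $\sum_{S}\min_\Gamma Q_{\Gamma,n}(S)\ge c_0$, where the sum is over the values of the summary. In particular, take any test of $H_0:V_i^\top V_j=0$ based on $\mathcal S_L$, with $i<j\le m$. Its type I error at any $\Gamma$ without this edge and its type II error at any $\Gamma'$ with this edge sum to at least $c_0$.*

*(b) The first three codes of each patient recover $\Gamma$ with error probability at most $e^{-c_0n}$.*

**Remark 3.** If $T\le L+1$, then $\mathcal S_L$ contains every two-way table of the data set. In that case the loss comes from reducing records to pairs, with no lag left out.

The final theorem limits the ambiguity at long lags. It is proved in Section S3.

**Theorem 3.** *Let $V,V'\in\mathbb R^{d\times p}$ be centered, with $\|u_w\|\le\sigma$ and $\|u_w'\|\le\sigma$ for all $w$. If $P_k(V)=P_k(V')$, then*
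$$
\min_{O\in\mathcal O_p}\sum_w\pi_w\|u_w-Ou_w'\|^2\le 2p(1+\sigma^2)^2(1+2\sigma^2)^2\alpha^{k/2}.
$$

**Corollary 4.** *Fix $\alpha\in(0,1)$ and a set $\mathcal K$ of positive integers. The matrices $\{P_k(V):k\in\mathcal K\}$ determine $VV^\top$, for all $d$, $p$ and centered $V$, if and only if $\mathcal K$ is infinite.*

*Proof.* If $\mathcal K$ is finite, apply Theorem 1 with $[L]\supseteq\mathcal K$. Otherwise let $k\to\infty$ along $\mathcal K$ in Theorem 3. ∎

## 4 Conclusion

In the dynamic log-linear topic model, the gap between co-occurrence and the KG is more than an approximation error. With any bounded window, the population summary can be consistent with every graph on a set of entities. Guarantees for summary-level inference must therefore restrict the embeddings or use more data, such as longer lags or higher-order counts.

Our examples are specially constructed, and their constants are large and not explicit. We do not claim that a typical embedding is unidentifiable. We also do not determine the smallest norm at which a fixed window fails, or whether records of some fixed length identify every model.

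---

# Supplementary Material

## S1 Properties of the Construction

This section proves the following proposition. Allowing $\alpha_0=1$ is what makes Theorem 1 uniform as $\alpha\to1$.

**Proposition S1.** *For every $L\ge1$ and $\alpha_0\in(0,1]$ there are $d_1,p_1,C_1$, $B\ge1$ and $\varepsilon>0$ with the following property. For each $\alpha\in(0,1)$ with $|\alpha-\alpha_0|<\varepsilon$, there is a centered $U\in\mathbb R^{d_1\times p_1}$ with $\max_w\|u_w\|^2\le C_1/(1-\alpha)$, and there are four distinct entities $a_+,a_-,w_+,w_0$, such that:*

*(i) exchanging the rows $a_+$ and $a_-$ preserves $P_1,\dots,P_L$;*

*(ii) $(u_{a_+}-u_{a_-})^\top u_{w_+}=2B$ and $(u_{a_+}-u_{a_-})^\top u_{w_0}=0$;*

*(iii) the exchange alters the law of three consecutive codes.*

### S1.1 Additional Notation

For $\alpha\in(0,1]$ and a lag $k$, put $\rho=\alpha^{k/2}$. Let $\mathcal E_{\alpha,k}$ denote integration in which $\xi$ has the unnormalized weight $e^{-(1-\alpha)\|\xi\|^2/2}d\xi$ on $\mathcal H$, the vector $(x,\zeta,y)$ is standard Gaussian, and
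$$
\xi'=\rho\xi+(1+\alpha+\dots+\alpha^{k-1})^{1/2}g,\qquad (x',\zeta',y')=\rho(x,\zeta,y)+\sqrt{1-\rho^2}\,\tilde g.
$$
Here $g$ and $\tilde g$ are independent standard Gaussian vectors in $\mathcal H$ and $\mathbb R^{10}$. For $\alpha<1$, this integral is a positive multiple of the expectation over $(z_t,z_{t+k})$. It is also defined at $\alpha=1$. Functions are written in the coordinates $(\xi,x,\zeta,y)$, and in this section a prime on a function means evaluation at the primed variables.

Define
$$
W_j=1+2e^{\zeta_j}\cosh(B\theta_j^\top y),\qquad S_j=2e^{\zeta_j}\sinh(B\theta_j^\top y),\qquad R_j=S_j\sum_{i\in I_j}e^{M\xi_i},
$$
$$
Z=\sum_{j}\sum_{i\in I_j}e^{M\xi_i}\Big\{W_j+\sum_{l}e^{Ah_{jl}(\xi_i/\kappa,x,\zeta)}\Big\},\qquad Z_0=\sum_{i\in I}e^{M\xi_i}.
$$
Let $Z_N$ be the softmax denominator of the vocabulary in Section 2.3, divided by $N$. Then $Z_N\to Z$ locally uniformly as $N\to\infty$, and
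$$
Z_N\ge Z\ge Z_0\ge1,\qquad |R_j|\le Z. \tag{S1}
$$
On $\mathcal H$, $\max_i\xi_i$ is at least a positive multiple of $\|\xi\|$. Hence $1/Z_0$ is Lebesgue integrable.

For $b>0$, let $\beta^+=-b\mathbf 1$. Let $\beta_j^-$ have entries $b$ at $j\pm1$, zero at $j$, and $-b$ elsewhere. We take
$$
\beta_{jl}=\tau_{jl}\beta^++(1-\tau_{jl})\beta_j^-,\qquad \tau\in[0,1]^{6\times L}.
$$
Call a family $(F_{jk})$ of continuous functions of $\tau$ *bracketing* if $F_{jk}>0$ on the face $\tau_{jk}=1$ and $F_{jk}<0$ on the face $\tau_{jk}=0$. The Poincaré–Miranda theorem (see Kulpa, 1997) states that a bracketing family has a common zero. The bracketing property is preserved by positive rescalings and by sufficiently small uniform perturbations.

Each limit of functions of $\tau$ below follows from dominated convergence, and the argument remains valid when $\tau$ varies along a convergent sequence. Since the cube is compact, these limits are uniform in $\tau$.

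### S1.2 Reversal of the Association

**Lemma S2.** *For $\rho=\alpha_0^{k/2}$, let*
$$
f_{jk}(\beta)=\mathbb E\Big[\sinh(y_3)\prod_{t\in\mathbb Z_6}W_t^{-1/6}\cdot\frac{S_j'}{W_j'}\,e^{\beta^\top\zeta'}\Big].
$$
*There are $B\ge1$ and $b>0$ such that $f_{jk}(\beta^+)>0>f_{jk}(\beta_j^-)$ for all $j\in\mathbb Z_6$ and $k\in[L]$.*

*Proof.* Up to the positive factor $e^{\|\beta\|^2/2}$, the weight $e^{\beta^\top\zeta'}$ translates $\zeta'$ by $\beta$ and $\zeta$ by $\rho\beta$. We work with the translated expectation.

For $\beta=\beta^+$, multiply by $e^b$ and let $b\to\infty$. Every $W_t$ and $W_j'$ decreases to one, so the limit is
$$
\mathbb E[\sinh(y_3)S_j']=2e^{1+B^2}\sinh(\rho B)>0. \tag{S2}
$$

For $\beta=\beta_j^-$, multiply by $e^{\rho b/3}$ and let $b\to\infty$. Write $Y=B\theta_j^\top y$ and $Y_\pm=B\theta_{j\pm1}^\top y$. The rescaled factors with $t=j\pm1$ increase to $(2e^{\zeta_t}\cosh Y_\pm)^{-1/6}$. The factors with $t\notin\{j-1,j,j+1\}$ increase to one. After integrating out $\zeta_{j\pm1}$ and using (2), the limit is a positive multiple of
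$$
J_B=\mathbb E\Big[\sinh\Big(\frac{Y_-+Y_+-Y}{B}\Big)(\cosh Y_-\cosh Y_+)^{-1/6}q_B(Y)\Big],
$$
where
$$
q_B(v)=\mathbb E\big[(1+2e^{\zeta_j}\cosh v)^{-1/6}\,\psi(\rho v+\omega_Bg_0)\big],\qquad \psi(v)=\frac{2e^{\zeta_j'}\sinh v}{1+2e^{\zeta_j'}\cosh v}.
$$
Here $\omega_B=B\sqrt{2(1-\rho^2)}$, and $g_0$ is an independent standard normal variable. The function $\psi$ is odd and increases from $-1$ to $1$.

If $\rho=1$, put $\tilde q_B=q_B$, which does not depend on $B$.

If $\rho<1$, put $\tilde q_B=\omega_Bq_B$. With $\phi$ the standard normal density,
$$
\frac{d}{dv}\,\omega_B\,\mathbb E_{g_0}\psi(\rho v+\omega_Bg_0)=\rho\int\phi\Big(\frac{u-\rho v}{\omega_B}\Big)\,d\psi(u).
$$
This derivative lies in $[0,2\rho\phi(0)]$ and tends to $2\rho\phi(0)$ as $B\to\infty$. Thus $\omega_B\mathbb E_{g_0}\psi(\rho v+\omega_Bg_0)$ tends to $2\rho\phi(0)v$ and is bounded in absolute value by $|v|$.

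In both cases $\tilde q_B$ converges pointwise to a function $q$ with $vq(v)>0$ for $v\ne0$. Moreover $|\tilde q_B(v)|\le C'(1+|v|)e^{-|v|/6}$ for an absolute constant $C'$.

The vectors $\theta_{j-1},\theta_j,\theta_{j+1}$ form a basis of $\mathbb R^3$. Hence $B^3$ times the density of $(Y_-,Y,Y_+)$ increases pointwise to a positive constant. For $B\ge12$ we also have $|B\sinh(v/B)|\le|v|e^{|v|/12}$. By dominated convergence, a positive rescaling of $J_B$ tends to
$$
\int_{\mathbb R^3}(v_-+v_+-v)(\cosh v_-\cosh v_+)^{-1/6}q(v)\,dv_-\,dv\,dv_+
=-\Big(\int\cosh^{-1/6}v\,dv\Big)^2\int vq(v)\,dv<0.
$$
Choose $B$ so that $J_B<0$ for all of the finitely many pairs $(j,k)$. Then choose $b$ large enough. ∎

### S1.3 Separation of the Blocks and Lags

**Lemma S3.** *With $B$ and $b$ from Lemma S2, there are $\lambda,A,\nu,M$ such that the family*
$$
F_{jk}(\tau)=\mathcal E_{\alpha_0,k}\Big[\frac{\sinh y_3}{Z}\cdot\frac{R_j'}{Z'}\Big]
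$$
*is bracketing.*

*Proof.* We take four successive limits.

*Step 1: $M\to\infty$.* Substitute $\xi=\eta/M$ and multiply by $M^{6\nu-1}$. By (S1), the integrand is bounded by $|\sinh y_3|/\sum_ie^{\eta_i}$, which is integrable. The weight on $\xi$ tends to one, and
$$
Z\to\sum_t\sum_{i\in I_t}e^{\eta_i}\widetilde W_t(0),\qquad\text{where}\quad \widetilde W_t(r)=W_t+\sum_le^{Ah_{tl}(r,x,\zeta)}.
$$
At the second time, $M\xi_i'=\rho\eta_i+Mr_kg_i$. Almost surely $g$ has a unique largest coordinate, with index $i_*$ and value $g_*$. The terms with index $i_*$ dominate $Z'$, so
$$
\frac{R_j'}{Z'}\to\mathbb 1\{i_*\in I_j\}\,\frac{S_j'}{\widetilde W_j'(r_kg_*/\kappa)}.
$$
This limit does not involve $\eta$.

If positive numbers $c_i$ have geometric mean $\bar c$, then $(\log(c_i/\bar c))_i\in\mathcal H$. Translation invariance of Lebesgue measure gives
$$
\int_{\mathcal H}\frac{d\eta}{\sum_ic_ie^{\eta_i}}=\frac1{\bar c}\int_{\mathcal H}\frac{d\eta}{\sum_ie^{\eta_i}}.
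$$
By exchangeability, $\mathbb P(i_*\in I_j\mid g_*)=1/6$. The limit of the rescaled $F_{jk}$ is therefore a positive constant times
$$
F^{(1)}_{jk}=\mathbb E\Big[\sinh(y_3)\prod_t\widetilde W_t(0)^{-1/6}\cdot\frac{S_j'}{\widetilde W_j'(r_kg_*/\kappa)}\Big].
$$

*Step 2: $\nu\to\infty$.* The variable $g_*$ is distributed as the maximum of $6\nu$ independent standard normals minus their mean. Hence $g_*/\kappa\to1$ in probability. The integrand is continuous in $g_*/\kappa$ and bounded by $|\sinh y_3|$. So $F^{(1)}_{jk}$ tends to the same expression with $g_*/\kappa$ replaced by one, which we call $F^{(2)}_{jk}$.

*Step 3: $A\to\infty$.* The values $h_{tl}(0,x,\zeta)$ and $h_{jl}(r_k,x',\zeta')$ are almost surely nonzero. With the same dominating function, $F^{(2)}_{jk}$ tends to
$$
F^{(3)}_{jk}=\mathbb E\Big[\sinh(y_3)\prod_tW_t^{-1/6}\cdot\frac{S_j'}{W_j'}\,\mathbb 1_{\mathcal A\cap\mathcal B}\Big],
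$$
where
$$
\mathcal A=\{h_{tl}(0,x,\zeta)<0\text{ for all }t,l\},\qquad \mathcal B=\{h_{jl}(r_k,x',\zeta')<0\text{ for all }l\}.
$$

*Step 4: $\lambda\to\infty$.* Condition on $(\zeta,\zeta',y,y')$, which is independent of $(x,x')$. Put $X=\lambda r_k^2$ and $v=\beta_{jk}^\top\zeta'$. We have
$$
h_{jl}(r_k,x',\zeta')=X-\lambda(r_k-r_l)^2-x'-\frac{\beta_{jl}^\top\zeta'}{\lambda r_l^2}.
$$
The condition with $l=k$ gives $\mathcal B\subseteq\{x'>X-v/X\}$. Because the $r_l$ are distinct, these events are equal for all large $\lambda$.

For large $\lambda$, we also have $x'>0$ on $\mathcal B$, and $\mathcal A\supseteq\{x>-\lambda/2\}$. Given $x'$, the variable $x$ is $N(\rho x',1-\rho^2)$. The conditional probability of $\mathcal A$ given $\mathcal B$ thus tends to one. By the Gaussian tail asymptotics,
$$
\frac{\mathbb P(\mathcal A\cap\mathcal B\mid\zeta,\zeta',y,y')}{\bar\Phi(X)}\to e^{v}.
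$$
The hazard rate $\phi/\bar\Phi$ is at most $2X$ on $(-\infty,X]$ when $X\ge1$. The displayed ratio is therefore at most $\bar\Phi(X-v/X)/\bar\Phi(X)\le e^{2|v|}$. Dominated convergence gives
$$
F^{(3)}_{jk}(\tau)/\bar\Phi(\lambda r_k^2)\to f_{jk}(\beta_{jk}).
$$

The limiting family is bracketing by Lemma S2. We may therefore choose $\lambda$ so that $F^{(3)}$ is bracketing, then $A$ so that $F^{(2)}$ is, then $\nu$ so that $F^{(1)}$ is, and finally $M$ so that $F$ is. ∎

### S1.4 The Witness

Extend $\mathcal E_{\alpha,1}$ by double-primed variables, generated from the unprimed ones in the same way as the primed ones, with independent noise. For $\alpha<1$, reversibility shows that they represent the preceding time step. Let $\ell_c=\gamma(Kx-\mathbf 1^\top\zeta)$, with $K=1+6b/\lambda$.

**Lemma S4.** *With the constants chosen above, there is $\gamma>0$ such that, for all $\tau$,*
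$$
G(\tau)=\mathcal E_{\alpha_0,1}\Big[\frac{e^{\ell_c''}}{Z''}\cdot\frac{\sinh y_3}{Z}\cdot\frac{R_0'}{Z'}\Big]>0.
$$

*Proof.* Let $\rho=\sqrt{\alpha_0}$. Up to a positive constant, the factor $e^{\ell_c''}$ translates $(x'',\zeta'')$, $(x,\zeta)$ and $(x',\zeta')$ by $\gamma$, $\rho\gamma$ and $\rho^2\gamma$ times $(K,-\mathbf 1)$, respectively.

Since $|\beta_{jl}^\top\mathbf 1|\le6b$ and $r_l\ge1$, every translated $h_{jl}$ tends to $-\infty$ as $\gamma\to\infty$. Every translated $W_j$ tends to one. Thus $Z\to Z_0$ at all three times, while $S_0'$ acquires the factor $e^{-\rho^2\gamma}$. By (S1) and dominated convergence, a positive rescaling of $G$ tends to
$$
\mathcal E_{\alpha_0,1}\Big[\frac{\sum_{i\in I_0}e^{M\xi_i'}}{Z_0''\,Z_0\,Z_0'}\Big]\cdot\mathbb E[\sinh(y_3)S_0'].
$$
This does not depend on $\tau$ and is positive by (S2). ∎

### S1.5 Proof of Proposition S1

Let $F_{jk}^{N,\alpha}$ and $G^{N,\alpha}$ be defined like $F_{jk}$ and $G$, with $Z_N$ in place of $Z$ and with integration under $\alpha$ in place of $\alpha_0$. The constants of the vocabulary, including the $r_l$, stay fixed.

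By (S1), each integrand is bounded by $1/Z_0(\xi)$ times a function of at most exponential growth in the underlying standard Gaussian variables. This bound is uniform in $N$, $\alpha$ and $\tau$. Hence $F^{N,\alpha}\to F$ and $G^{N,\alpha}\to G$ uniformly as $(N,\alpha)\to(\infty,\alpha_0)$.

Fix $N$ and $\varepsilon$ such that $F^{N,\alpha}$ is bracketing and $G^{N,\alpha}>0$ whenever $|\alpha-\alpha_0|<\varepsilon$. For each such $\alpha<1$, choose a common zero $\tau$ of $F^{N,\alpha}$. This specifies the vocabulary. Its size and dimension do not depend on $\alpha$.

Two kinds of orthogonal maps preserve both the discourse process and the vocabulary. They are the reflection $y\mapsto-y$ and the permutations of coordinates within a block $I_j$.

*Proof of (i).* Let $w$ be a copy of $(i,\pm)$ with $i\in I_j$. The reflection gives
$$
P_k(a_+,w)-P_k(a_-,w)=\pm\tfrac12\,\mathbb E\big[(s_{a_+}-s_{a_-})(z_t)\,(s_{(i,+)}-s_{(i,-)})(z_{t+k})\big].
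$$
By permutation symmetry, this value is the same for every $i\in I_j$. Now
$$
s_{a_+}-s_{a_-}=\frac{2\sinh y_3}{NZ_N},\qquad \sum_{i\in I_j}(s_{(i,+)}-s_{(i,-)})=\frac{R_j}{NZ_N}.
$$
The difference above is therefore a constant multiple of $F_{jk}^{N,\alpha}(\tau)=0$.

For a neutral entity, a blocking entity or the witness, the reflection directly gives $P_k(a_+,w)=P_k(a_-,w)$. It also gives $P_k(a_+,a_+)=P_k(a_-,a_-)$. Since $P_k$ is symmetric, it is invariant under transposing the labels $a_+$ and $a_-$. Exchanging their embeddings has exactly the effect of that transposition, which proves (i).

*Proof of (iii).* Let $w_+$ be a copy of $(i,+)$ with $i\in I_0$. The same symmetries show that
$$
\mathbb P\{(w_1,w_2,w_3)=(c,a_+,w_+)\}-\mathbb P\{(w_1,w_2,w_3)=(c,a_-,w_+)\}
$$
is a positive multiple of $G^{N,\alpha}(\tau)>0$.

*Proof of (ii).* Center the embeddings by subtracting $\sum_w\pi_wu_w$. By reflection symmetry this vector has no $y$-component. The vector $u_{a_+}-u_{a_-}$ equals $2e_3$ in the $y$-coordinates and vanishes elsewhere. By (2), statement (ii) holds with $w_0$ any neutral entity.

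Finally, the coefficients of the logits in $(\xi,x,\zeta,y)$ are bounded uniformly in $\tau$. Passing to the coordinates of $z$ multiplies them by at most $(1-\alpha)^{-1/2}$, and centering at most doubles the largest norm. This gives the norm bound. ∎

## S2 Arbitrary Graphs and Hypothesis Testing

### S2.1 Proof of Theorem 1

Cover the compact interval $[\alpha_*,1]$ by finitely many of the neighborhoods from Proposition S1. It suffices to treat one neighborhood. We can then take a common multiple of the vocabulary sizes and the maximum of the other constants.

Define the *product* of several models as follows. Its entities are tuples of entities, and the embedding of a tuple is the concatenation of their embeddings. The softmax denominator factorizes, so the component code sequences are independent and follow the factor models. Thus $P_k$ is the tensor product of the factors' matrices. A product of centered models is centered, and inner products add across factors.

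Let $U$ be given by Proposition S1, and let $\widetilde U$ be obtained by exchanging its rows $a_+$ and $a_-$. Both are centered. Take one factor for each pair $e=\{i<j\}\subseteq[m]$. This factor is $U$ if $e\in\Gamma$, and $\widetilde U$ otherwise.

We now specify $m$ distinguished tuples. In the factor $e=\{i<j\}$, tuple $i$ has component $a_+$, tuple $j$ has component $w_+$, and every other distinguished tuple has component $w_0$.

In any factor other than $\{i,j\}$, at least one of the tuples $i$ and $j$ has component $w_0$. By Proposition S1(ii), that factor's contribution to their inner product does not depend on $\Gamma$. Their total inner product is therefore
$$
\chi_{ij}+2B\,\mathbb 1\{\{i,j\}\in\Gamma\},
$$
where $\chi_{ij}$ does not depend on $\Gamma$ and $|\chi_{ij}|\le m^2C_1/(1-\alpha)$.

Choose $v_1,\dots,v_m\in\mathbb R^m$ with
$$
v_i^\top v_j=-\chi_{ij}\quad(i\ne j),\qquad \|v_i\|^2=1+\sum_{j\ne i}|\chi_{ij}|.
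$$
They exist because the prescribed Gram matrix is diagonally dominant. Append one more factor with the $2m$ embeddings $\pm v_i$, which is centered by symmetry, and give tuple $i$ the component $v_i$. The distinguished tuples are now distinct, and their pairwise inner products are exactly $2B\,\mathbb 1\{\{i,j\}\in\Gamma\}$.

Replicate all entities equally often to reach $d$ entities. Label one copy of each distinguished tuple by $1,\dots,m$. Pad with zero coordinates to dimension $p$, and multiply by $\sqrt p$ to obtain $V^\Gamma$. Replication only attaches an independent uniform label to each code.

Part (a) follows from Proposition S1(i), and part (b) from $B\ge1$. If two graphs differ on $e$, the $e$-components of three consecutive codes have different laws by Proposition S1(iii). This gives (c).

The rank and norm bounds in (d) hold by construction. Each entity has at least $d/d_0$ identical copies, so $\pi_w\le d_0/d$. For the lower bound, note that the logits depend on at most $p_0$ coordinates of $z$. With probability at least a constant times $(1-\alpha)^{p_0/2}$, these coordinates have norm at most $\sqrt{1-\alpha}$. On that event all logits are bounded by a constant, so every $s_w$ is at least a constant times $1/d$. ∎

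### S2.2 Proof of Theorem 2

We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22) in the following form. Let $X_1,X_2,\dots$ be i.i.d. with finite support in $\mathbb Z^J$, and suppose that differences of support points generate $\mathbb Z^J$. If $\mu$ and $\Sigma$ are their mean and covariance, and $\phi_\Sigma$ is the $N(0,\Sigma)$ density, then
$$
\sup_{S\in\mathbb Z^J}\Big|n^{J/2}\,\mathbb P\Big(\sum_{i\le n}X_i=S\Big)-\phi_\Sigma\Big(\frac{S-n\mu}{\sqrt n}\Big)\Big|\to0.
$$

The summary $\mathcal S_L$ is a sum of $n$ i.i.d. vectors of indicators. Their mean does not depend on $\Gamma$, by Theorem 1(a). Their support does not depend on $\Gamma$ either, because every record has positive probability under (1).

Subtract a fixed support point from each summand, and use a basis of the lattice generated by differences of support points. In these coordinates the local limit theorem applies to every $\Gamma$, with common $J$ and $\mu$ and with nonsingular covariances $\Sigma_\Gamma$.

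The finitely many densities $\phi_{\Sigma_\Gamma}$ have a common positive lower bound on the unit ball. So for large $n$, each lattice point within distance $\sqrt n$ of $n\mu$ has probability at least a constant times $n^{-J/2}$ under every $\Gamma$. The number of such points is at least a constant times $n^{J/2}$. This proves the first claim of (a).

If a test rejects with probability $\varphi(S)$, the sum of its errors is
$$
\sum_S\big\{\varphi(S)Q_{\Gamma,n}(S)+(1-\varphi(S))Q_{\Gamma',n}(S)\big\}\ge\sum_S\min\{Q_{\Gamma,n}(S),Q_{\Gamma',n}(S)\},
$$
which gives the second claim.

For (b), let $H_\Gamma$ be the law of the first three codes, and estimate $\Gamma$ by maximum likelihood. Markov's inequality, applied to the square root of each likelihood ratio, bounds the error probability by
$$
\sum_{\Gamma'\ne\Gamma}\Big(\sum_{v\in[d]^3}\sqrt{H_\Gamma(v)H_{\Gamma'}(v)}\Big)^n.
$$
Each inner sum is less than one by Theorem 1(c). Decreasing $c_0$ if necessary completes the proof. ∎

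## S3 Recovery from Long Lags

Let $\mathcal M(U)=\mathbb E[s(z)z^\top]$ for $z\sim N(0,I_p)$, and let $D=\operatorname{diag}(\pi)$. The following lemma uses auxiliary intercepts to hold the frequencies fixed, as in the inversion of market shares in discrete choice (Berry, 1994).

**Lemma S5.** *Let $U$ and $U'$ be centered, with the same frequencies $\pi$ and with rows of norm at most $\sigma$. Then*
$$
\|D^{1/2}(U-U')\|_F\le(1+\sigma^2)(1+2\sigma^2)\,\|D^{-1/2}\{\mathcal M(U)-\mathcal M(U')\}\|_F.
$$

*Proof.* Put $\Delta=U-U'$ and $U_t=U'+t\Delta$. For $t\in[0,1]$, define
$$
\Psi(t)=\min_{\mu\in\mathbb R^d}\Big\{\mathbb E\log\sum_we^{\mu_w+(U_tz)_w}-\pi^\top\mu\Big\}.
$$
The objective is invariant under adding a multiple of $\mathbf 1$ to $\mu$. On $\mathbf 1^\perp$ it is coercive and has a positive definite Hessian. Its minimizer there is thus unique and smooth in $t$.

Let $s$ denote the softmax at the minimizer. The first-order condition is $\mathbb Es=\pi$, so the minimizer is zero at $t=0$ and at $t=1$. Differentiating the partial minimum gives
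$$
\dot\Psi(1)-\dot\Psi(0)=\langle\Delta,\mathcal M(U)-\mathcal M(U')\rangle, \tag{S3}
$$
$$
\ddot\Psi(t)=\min_{\delta\in\mathbb R^d}\ \frac12\sum_{w,v}\mathbb E\Big[s_ws_v\big\{\delta_w-\delta_v+(\Delta_w-\Delta_v)^\top z\big\}^2\Big].
$$

Write the probability density proportional to $s_ws_ve^{-\|z\|^2/2}$ as $e^{-\Lambda}$. The rows $u$ of $U_t$ have norm at most $\sigma$, so
$$
\nabla^2\Lambda=I+2\operatorname{Cov}_s(u)\preceq(1+2\sigma^2)I.
$$
For a unit vector $e$, integration by parts under this density gives $\operatorname{Cov}(e^\top z,\partial_e\Lambda)=1$ and $\operatorname{Var}(\partial_e\Lambda)=\mathbb E\,\partial_e^2\Lambda$. By Cauchy–Schwarz, $\operatorname{Var}(e^\top z)\ge(1+2\sigma^2)^{-1}$. Therefore
$$
\ddot\Psi(t)\ge\frac{1}{2(1+2\sigma^2)}\sum_{w,v}\mathbb E[s_ws_v]\,\|\Delta_w-\Delta_v\|^2=\frac1{1+2\sigma^2}\sum_f\mathbb E\operatorname{Var}_s(f),
$$
where $f$ runs over the columns of $\Delta$.

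The gradient of $z\mapsto s(z)^\top f$ is $\operatorname{Cov}_s(u,f)$, whose squared norm is at most $\sigma^2\operatorname{Var}_s(f)$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ then gives
$$
\operatorname{Var}_\pi(f)=\mathbb E\operatorname{Var}_s(f)+\operatorname{Var}(s^\top f)\le(1+\sigma^2)\,\mathbb E\operatorname{Var}_s(f).
$$
Since $\Delta^\top\pi=0$, we obtain
$$
\ddot\Psi(t)\ge\frac{\|D^{1/2}\Delta\|_F^2}{(1+\sigma^2)(1+2\sigma^2)}.
$$
Integrate over $t$ and apply Cauchy–Schwarz to (S3). ∎

*Proof of Theorem 3.* The two models have the same $\pi$, since $\pi$ is the vector of row sums of $P_k$. Put $\rho=\alpha^{k/2}$. Expanding $s$ in Hermite polynomials, Mehler's formula gives
$$
P_k=\sum_{j\ge0}\rho^jK_j,
$$
where $K_j\succeq0$ is the Gram matrix of the degree-$j$ components of $s_1,\dots,s_d$. In particular,
$$
K_0=\pi\pi^\top,\qquad K_1=\mathcal M(U)\mathcal M(U)^\top,\qquad \sum_jK_j=\mathbb E[ss^\top]\preceq D.
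$$
In each model, $\sum_{j\ge2}\rho^jK_j$ therefore lies between $0$ and $\rho^2D$.

Let $X_1=D^{-1/2}\mathcal M(U)$, $X_2=D^{-1/2}\mathcal M(U')$ and $A_i=X_iX_i^\top$. Equality of the two matrices $P_k$ implies $\|A_1-A_2\|\le\rho$. This difference has rank at most $2p$, so $\|A_1-A_2\|_*\le2p\rho$.

The inequality of Powers and Størmer (1970) states that $\|A_1^{1/2}-A_2^{1/2}\|_F^2\le\|A_1-A_2\|_*$ for positive semidefinite matrices. Consequently,
$$
\min_{O\in\mathcal O_p}\|X_1-X_2O\|_F^2=\operatorname{tr}A_1+\operatorname{tr}A_2-2\|A_1^{1/2}A_2^{1/2}\|_*\le\|A_1^{1/2}-A_2^{1/2}\|_F^2\le2p\rho.
$$
Replacing $U'$ by $U'O$ preserves its frequencies, centering and row norms, and $\mathcal M(U'O)=\mathcal M(U')O$. Lemma S5, applied with the minimizing $O$, gives the result. ∎
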